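\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\operatorname{D}_{\rm KL}}
\newcommand{\y}{\bm{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Classification limits for Markov chain mixtures\\ with a short swapping proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mixture of Markov chains, similar chains produce trajectories that no estimator can label reliably.
Miles and Webber quantified this obstacle with a lower bound on the classification error, which they derived through a series of estimates on the posterior distribution of the label.
This paper proves the same bound, with the same constant, in two paragraphs.
The proof swaps two weighted likelihoods wherever the estimator reports a given label and then applies the inequality of arithmetic and geometric means.
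It adapts a product argument of Bretagnolle and Huber, and it needs neither a posterior distribution nor an optimal classifier.
\end{abstract}

\section{Introduction}

This paper concerns the problem of deciding which of $k$ Markov chains generated an observed trajectory.
Some mistakes are unavoidable, even when every parameter of every chain is known.
Miles and Webber \cite{MW} bounded the frequency of these mistakes from below, using the mixture weights and the Kullback--Leibler (KL) divergences between pairs of chains.

\subsection{Goals and contributions}

The paper addresses two questions about their result:
\begin{itemize}
\item[(a)] How little machinery is needed to prove it?
\item[(b)] Does a simpler proof yield any further information?
\end{itemize}

For part (a), the paper derives the following theorem \cite[Thm.~1]{MW} directly from the inequality of arithmetic and geometric means (AM--GM).
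The proof is in Sec.~\ref{sec:theory}.

\begin{theorem}[Classification error bound of Miles and Webber]
\label{thm:main}
Draw a label $Z \in \{1, \ldots, k\}$, where $k \geq 2$, with probabilities $\PP\{Z = i\} = \mu(i)$.
Given $Z = i$, draw a finite-state trajectory $\bm{Y} = (Y_0, \ldots, Y_T)$ from the distribution
\begin{equation}
\label{eq:model}
    \PP_i(\alpha_0, \ldots, \alpha_T) = \nu_i(\alpha_0) \prod_{t=0}^{T-1} P_i(\alpha_t, \alpha_{t+1}),
\end{equation}
where $\bm{\nu}_i$ is an initial distribution and $\bm{P}_i$ is a transition matrix.
Then every estimator $\hat{Z}$ that has access only to $\bm{Y}$ and the model parameters satisfies
\begin{equation*}
    \PP\{\hat{Z} \neq Z\}
    \geq \frac{1}{2} \sum_{i=1}^k \max_{j \neq i}
    \frac{{\rm e}^{-\KL(\PP_i \,\Vert\, \PP_j)}}{\mu(i)^{-1} + \mu(j)^{-1}},
\end{equation*}
where $\KL(\PP_i \,\Vert\, \PP_j) = \sum_{\y} \PP_i(\y) \log\bigl(\PP_i(\y) / \PP_j(\y)\bigr)$.
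\end{theorem}

For part (b), the proof shows that the $i$th summand bounds the probability of a mistake involving label $i$.
A different choice of AM--GM weights also gives a stronger bound, which can be positive even when all the KL divergences are infinite (Cor.~\ref{cor:overlap}).

\subsection{Plan for the Paper}

Section~\ref{sec:model} sets out the assumptions, and Section~\ref{sec:history} describes the earlier arguments and the ideas borrowed from them.
The proof and its consequences occupy Section~\ref{sec:theory}, followed by closing remarks in Section~\ref{sec:conclude}.

\subsection{Notation}

The letters $i, j$ denote labels, $\alpha, \beta$ denote states, and $\y$ denotes a possible value of the trajectory $\bm{Y}$.
Unrestricted sums over $\y$ include all trajectories.
In the KL divergence, terms with $\PP_i(\y) = 0$ are omitted.
The conventions ${\rm e}^{-\infty} = 0$ and $0^{-1} = \infty$ apply, so a fraction in Thm.~\ref{thm:main} vanishes if the divergence is infinite or either mixture weight is zero.

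\section{Modeling: Identifying the Necessary Assumptions} \label{sec:model}

The proof treats $\PP_1, \ldots, \PP_k$ as arbitrary distributions on a finite set.
It does not use the Markov property, and it allows the distributions to have different supports.

The estimator may be randomized, meaning that it is a function of $\bm{Y}$ and a random seed independent of $(Z, \bm{Y})$.
The lower bound does not involve the estimator, so it can be proved for each value of the seed and then averaged.
Therefore, the rest of the paper takes $\hat{Z} = \hat{Z}(\bm{Y})$ to be a fixed function with values in $\{1, \ldots, k\}$.

\section{Background: Comparing Approaches to Error Bounds} \label{sec:history}

This section reviews the original proof (Sec.~\ref{sec:posterior}) and the classical two-distribution argument that is closest to the new one (Sec.~\ref{sec:bh}).

\subsection{The Posterior Approach} \label{sec:posterior}

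Miles and Webber \cite{MW} first pass to the optimal classifier, whose conditional error is $1 - \max_i p_i$ for the posterior probabilities $p_i = \PP\{Z = i \,|\, \bm{Y}\}$.
Two inequalities replace this error by the quadratic expression $\frac{1}{2} \sum_i p_i (1 - p_i)$, a comparison that is familiar from nearest neighbor classification \cite{CH}.
Next, they rewrite each term as an expectation given $Z = i$, and they remove all but two components using the monotonicity of $x / (c + x)$.
Last, they estimate the resulting rational function of the likelihoods with Jensen's inequality, split the logarithm, and apply Jensen's inequality again.

Related bounds have different forms.
Lee and coauthors \cite{LJPY} give a high-probability lower bound for clustering many trajectories from ergodic chains.
Baraud \cite{Baraud} gives a short proof of Fano-type bounds, which compare equally weighted hypotheses with a common reference distribution.

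\subsection{The Bretagnolle--Huber Approach} \label{sec:bh}

For any set $\mathcal{A}$ of trajectories, the Bretagnolle--Huber inequality \cite{BH} in its usual testing form states
\begin{equation*}
    \PP_i(\mathcal{A}^c) + \PP_j(\mathcal{A}) \geq \tfrac{1}{2} {\rm e}^{-\KL(\PP_i \,\Vert\, \PP_j)}.
\end{equation*}
Inserting mixture weights into this inequality produces the coefficient $\frac{1}{2} \min\{\mu(i), \mu(j)\}$.
For unequal positive weights, that falls short of the coefficient $1 / (\mu(i)^{-1} + \mu(j)^{-1})$ in Thm.~\ref{thm:main}.

This paper does not invoke the inequality, but it borrows the idea of its proof: the minimum and maximum of two densities have the same product as the densities themselves.
Bretagnolle and Huber apply Jensen's inequality to each of the two factors; see Canonne \cite{Canonne} for an exposition.
A common variant combines the same identity with the Cauchy--Schwarz and Jensen inequalities \cite[Sec.~2.4]{Tsybakov}, \cite[Sec.~2.4]{KS}.

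The adaptation here is to include the mixture weights from the start and to let the estimator decide the order of the two factors.
Then the first factor sums directly to a probability of error for the given $k$-label estimator.
The standard count of misses and false alarms in a confusion matrix does the rest.

\section{Theory: Bounding the Error by Swapping Likelihoods} \label{sec:theory}

This section proves Thm.~\ref{thm:main} and then discusses the argument.
The only tool is the weighted AM--GM inequality \cite[Thm.~9]{HLP}.
For a probability distribution $q$ and a function $w \geq 0$ on a finite set, it gives
\begin{equation}
\label{eq:amgm}
    \sum_{\y} w(\y)
    \geq \sum_{q(\y) > 0} q(\y) \, \frac{w(\y)}{q(\y)}
    \geq \prod_{q(\y) > 0} \biggl(\frac{w(\y)}{q(\y)}\biggr)^{q(\y)}.
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $\varepsilon_i$ be the probability that exactly one of $Z$ and $\hat{Z}$ equals $i$.
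Every mistake involves two labels, so
\begin{equation}
\label{eq:count}
    \PP\{\hat{Z} \neq Z\} = \frac{1}{2} \sum_{i=1}^k \varepsilon_i.
\end{equation}

Fix labels $i \neq j$ with positive weights, and swap their weighted likelihoods wherever the estimator reports $i$:
\begin{equation*}
    \bigl(u(\y), \, v(\y)\bigr) =
    \begin{cases}
        \bigl(\mu(i) \PP_i(\y), \; \mu(j) \PP_j(\y)\bigr), & \hat{Z}(\y) \neq i, \\[2pt]
        \bigl(\mu(j) \PP_j(\y), \; \mu(i) \PP_i(\y)\bigr), & \hat{Z}(\y) = i.
    \end{cases}
\end{equation*}
The sum of $u$ is $\PP\{Z = i, \hat{Z} \neq i\} + \PP\{Z = j, \hat{Z} = i\} \leq \varepsilon_i$.
The sum of $v$ is at most the sum of $u + v$, which is $\mu(i) + \mu(j)$.
Since $uv = \mu(i) \mu(j) \PP_i \PP_j$ everywhere, eq.~\eqref{eq:amgm} with $q = \PP_i$ yields
\begin{equation}
\label{eq:key}
\begin{aligned}
    \varepsilon_i \bigl(\mu(i) + \mu(j)\bigr)
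    \geq \Bigl(\sum_{\y} u(\y)\Bigr) \Bigl(\sum_{\y} v(\y)\Bigr)
    &\geq \prod_{\PP_i(\y) > 0} \biggl(\frac{u(\y) v(\y)}{\PP_i(\y)^2}\biggr)^{\PP_i(\y)} \\
    &= \mu(i) \mu(j) \, {\rm e}^{-\KL(\PP_i \,\Vert\, \PP_j)}.
\end{aligned}
\end{equation}
Divide by $\mu(i) + \mu(j)$, maximize over $j \neq i$, and substitute into eq.~\eqref{eq:count}.
\end{proof}

Three features of the proof deserve comment.
First, it keeps only the convexity from the original argument, since AM--GM is Jensen's inequality for the logarithm, used here in the same way on $u$ and $v$.
Bayes' formula, the optimal classifier, the quadratic comparison, and the rational function of the likelihoods are all gone.
Infinite divergences need no separate treatment, because the product in eq.~\eqref{eq:key} then contains a zero factor.

Second, the proof explains each piece of the bound.
The $i$th summand is a lower bound on $\varepsilon_i$, the exponential is the geometric mean of the likelihood ratio, and the coefficient is the product of two weights divided by their sum.
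The factor $\frac{1}{2}$ corrects for counting each mistake twice.
No larger constant is valid in general: for two identical chains with weights $p$ and $1 - p$, the estimator $\hat{Z} = 2$ has error $p$, the bound equals $p(1 - p)$, and the ratio tends to $1$ as $p \rightarrow 0$.

Third, the KL divergence enters only through the choice $q = \PP_i$.
Another choice leads to the Bhattacharyya coefficient, which is a classical tool for bounding the error between two hypotheses \cite{Kailath}.

\begin{corollary}[Overlap bound]
\label{cor:overlap}
Let $\rho_{ij} = \sum_{\y} \sqrt{\PP_i(\y) \PP_j(\y)}$.
In the setting of Thm.~\ref{thm:main},
\begin{equation*}
    \PP\{\hat{Z} \neq Z\}
    \geq \frac{1}{2} \sum_{i=1}^k \max_{j \neq i} \frac{\rho_{ij}^2}{\mu(i)^{-1} + \mu(j)^{-1}},
    \qquad \text{and} \qquad
    \rho_{ij}^2 \geq {\rm e}^{-\KL(\PP_i \,\Vert\, \PP_j)}.
\end{equation*}
\end{corollary}

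\begin{proof}
Pairs with $\rho_{ij} = 0$ or a zero weight contribute nothing to the first bound.
For any other pair, repeat eq.~\eqref{eq:key} using $q = \sqrt{\PP_i \PP_j} / \rho_{ij}$.
The ratio $uv / q^2$ equals the constant $\mu(i) \mu(j) \rho_{ij}^2$ on the support of $q$, so
$\varepsilon_i (\mu(i) + \mu(j)) \geq \mu(i) \mu(j) \rho_{ij}^2$.
The first bound now follows from eq.~\eqref{eq:count}.
The second bound is the square of eq.~\eqref{eq:amgm} with $w = \sqrt{\PP_i \PP_j}$ and $q = \PP_i$.
\end{proof}

The corollary is useful for chains with forbidden transitions.
One trajectory that is possible under chain $i$ and impossible under chain $j$ makes ${\rm e}^{-\KL(\PP_i \,\Vert\, \PP_j)}$ vanish, whereas $\rho_{ij}$ is positive as long as the chains share a possible trajectory.
The coefficient is also easy to compute, as is known from detection theory \cite{Kazakos}.
Define the matrix $\bm{R}$ by $R(\alpha, \beta) = \sqrt{P_i(\alpha, \beta) P_j(\alpha, \beta)}$, and let $\bm{R}^T$ be its $T$th power.
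Substituting eq.~\eqref{eq:model} into the definition of $\rho_{ij}$ and summing over the intermediate states gives
\begin{equation*}
    \rho_{ij} = \sum_{\alpha, \beta} \sqrt{\nu_i(\alpha) \nu_j(\alpha)} \; R^T(\alpha, \beta).
\end{equation*}

\section{Conclusion} \label{sec:conclude}

This paper has reduced the classification error bound of Miles and Webber to AM--GM and two observations: each mistake involves two labels, and swapping two numbers preserves their sum and product.
The argument covers every trajectory length, every choice of mixture weights, and every estimator.
It retains the optimal constant $\frac{1}{2}$, and a change of AM--GM weights strengthens the bound from KL divergences to Bhattacharyya coefficients.

\end{document}
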